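# Attitude Synchronization on $SO(3)$ without Absolute Damping: A $t^{-1/4}$ Spin-down Law for Agents with No Common Principal Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous and hybrid synchronization schemes with velocity measurements of Boughellaba, Berkane and Tayebi when the absolute damping term is removed. On any connected graph, synchronized rest remains locally asymptotically stable if and only if the agents have no common principal axis. In that case, solutions that converge to it without entering a manifold of codimension three have angular velocities of exact order $t^{-1/4}$, and their attitudes have no limit. On trees, the continuous scheme behaves in this way from almost every initial condition, under an explicit condition satisfied by almost all inertia matrices. In contrast, two identical agents can lock half a turn apart from an open set of initial conditions. Finally, we construct a potential function with which the hybrid scheme synchronizes every tree globally, and globally stabilizes rest exactly when there is no common principal axis.

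## I. Introduction

Distributed attitude synchronization laws typically combine a restoring torque between neighbors, a damping of their velocity differences, and a damping of each agent's own angular velocity. The first two terms produce agreement. The third, which we call absolute damping, is included to stop the group.

For heterogeneous rigid bodies on a tree, Boughellaba, Berkane and Tayebi [1] proved that a continuous law of this type stabilizes synchronized rest almost globally. Using the switching mechanism of [2], they also obtained a global hybrid law. Its extensions to $SE(3)$ with velocity measurements retain absolute damping [3], [4]. Other recent schemes use inertial vectors [5] or a leader [6]. Earlier, Sarlette, Sepulchre and Leonard [7] obtained local synchronization results with a purely relative damping. That damping conserves the total angular momentum, so it cannot stop a spinning group.

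What do the laws of [1] do without absolute damping? Simulations show convergence to a common time-varying orientation [1, Remark 6], and absolute damping is described as essential for reaching rest [1, Remark 7]. We ask whether the common rotation lasts. To our knowledge, this question has not been examined.

In this paper, we show that a mismatch between the principal axes acts as a brake, and we determine its strength. The contributions are as follows.

1. On any connected graph, rest is locally asymptotically stable exactly when there is no common principal axis. Apart from an exceptional manifold, the angular velocities then decay like $t^{-1/4}$ and the attitudes never settle. When the total inertia has distinct eigenvalues, we obtain an asymptotic equivalent of the kinetic energy (Theorem 1).
2. On trees and for generic inertias, the continuous law spins down in this way almost globally (Theorem 2). For general inertias, even almost global synchronization can fail (Proposition 2).
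3. On trees, a new potential function makes the criterion in item 1 global for the hybrid law (Theorem 3 and Proposition 1).

The theorems hold for all positive gains, and the controllers do not use the inertia matrices.

Several ideas have precedents. Heterogeneous linear systems can synchronize only along a shared internal model [8], and mismatch can quench coupled oscillators [9]. Eliminating fast internal deformations is classical for a body with internal dissipation [10], where angular momentum is conserved. Our potential function combines the scalar variable of [2] with the shifted potentials of [11].

Section II gives preliminaries and Section III states the problem. Section IV presents the spin-down law, Section V the global results, and Section VI an example. Section VII concludes, and the longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $[x]^\times y=x\times y$ and define $\psi$ by $[\psi(B)]^\times=(B-B^\top)/2$. The rotation of angle $\theta$ about $n\in\mathbb S^2$ is $\mathcal R(\theta,n)$. Its unit quaternions are $\pm(\eta,q)$, with $\eta=\cos(\theta/2)$ and $q=n\sin(\theta/2)$, and $|R|_I:=\|q\|$.

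Throughout, $A$ is symmetric positive definite with distinct eigenvalues, and $\bar A:=\operatorname{tr}(A)I_3-A>0$. Rodrigues' formula gives
$$\psi(AR)=\eta\bar Aq+q\times Aq. \tag{1}$$
Transposition never includes complex conjugation.

### B. Graph Theory

The graph $\mathcal G$ is undirected and connected, with $N\ge2$ vertices. Each edge $k$ is given an arbitrary orientation. The sets $\mathcal M_i^+$ and $\mathcal M_i^-$ contain the edges with head $i$ and tail $i$, respectively. The incidence matrix $H=[h_{ik}]$ has $h_{ik}=\pm1$ for $k\in\mathcal M_i^\pm$ and zeros elsewhere. The pseudoinverse of $\mathcal L=HH^\top$ is $\mathcal L^\dagger$. In formulas about an edge $k$, its head is $i$ and its tail is $j$.

### C. Invariant Manifolds

We use two standard facts about an equilibrium of a smooth vector field [12], [13].

**(F1)** Suppose the Jacobian is $\operatorname{diag}(0,B)$ in coordinates $(\Omega,y)$, with $B$ Hurwitz. There is a locally invariant $C^3$ center manifold $y=Y(\Omega)=O(\|\Omega\|^2)$. If the equilibrium is stable, each nearby solution differs from a solution on this manifold by an exponentially decaying term. Exponentially convergent solutions eventually stay in the local stable manifold, which has codimension $\dim\Omega$.

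**(F2)** If the Jacobian has an eigenvalue with positive real part, every solution converging to the equilibrium eventually stays in a local center-stable manifold of positive codimension.

Flow maps are local diffeomorphisms. Hence the initial conditions whose solutions eventually stay in a given submanifold of positive codimension form a null set.

### D. Torque-free Motion

A *common principal axis* of symmetric positive definite matrices $J_1,\dots,J_N$ is a common eigenvector. The eigenvalues may differ.

**Lemma 1.** The equations $J_i\dot w=J_iw\times w$, $i=1,\dots,N$, have a common nonzero solution if and only if there is a common principal axis.

*Proof.* A common eigenvector is a constant solution. Conversely, fix $i$. By the classical integration of Euler's equations [14, §37], a nonzero solution is an equilibrium, converges to a nonzero equilibrium, or is periodic. In the last case, its components in suitably ordered principal axes are nonzero multiples of $\mathrm{cn}$, $\mathrm{sn}$ and $\mathrm{dn}$, and only $\mathrm{dn}$ has nonzero mean. In all cases, the time average of $w$ is a nonzero eigenvector of $J_i$. This average does not depend on $i$. ∎

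## III. Problem Statement

The agents obey
$$\dot R_i=R_i[\omega_i]^\times,\qquad J_i\dot\omega_i=J_i\omega_i\times\omega_i+\tau_i, \tag{2}$$
with $J_i=J_i^\top>0$. Let $\bar R_k:=R_j^\top R_i$ and $\Delta_k:=\omega_i-\omega_j$. Without absolute damping, the torques of [1] are
$$\tau_i=-k_R\Big(\sum_{k\in\mathcal M_i^+}g_k-\sum_{k\in\mathcal M_i^-}\bar R_kg_k\Big)-\bar k_\omega\sum_kh_{ik}\Delta_k, \tag{3}$$
where $k_R,\bar k_\omega>0$. Here $g_k=g(\bar R_k,\xi_k)$ is obtained from a potential function $U$ by
$$2y^\top g(R,\xi)=\tfrac{d}{ds}U(Re^{s[y]^\times},\xi)\big|_{s=0}.$$

*Continuous scheme.* The variables $\xi_k$ are absent, $U=\operatorname{tr}(A(I_3-R))$, and $g_k=\psi(A\bar R_k)$.

*Hybrid scheme.* The function $U:SO(3)\times\mathbb R\to\mathbb R_{\ge0}$ is *admissible*: it is smooth, has compact sublevel sets, vanishes exactly at $(I_3,0)$, and has a positive definite Hessian there. The potential $\operatorname{tr}(A(I_3-R\mathcal R(\xi,u)))+\gamma\xi^2/2$ of [1], [2] is admissible. Fix $k_\xi,\delta>0$ and a nonempty finite set $\Xi\subset\mathbb R$, and let
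$$\mu(R,\xi):=U(R,\xi)-\min_{\bar\xi\in\Xi}U(R,\bar\xi).$$
The system may flow, with $\dot\xi_k=-k_\xi\partial_\xi U(\bar R_k,\xi_k)$, when $\mu\le\delta$ on all edges. At a jump, one or more edges with $\mu\ge\delta$ reset $\xi_k$ to a minimizer in $\Xi$.

The state is $x=((\bar R_k),(\xi_k),(\omega_i))$, where the relative attitudes range over a copy of $SO(3)^{N-1}$. *Synchronized rest* is the point $x^\star$ at which $\bar R_k=I_3$, $\xi_k=0$ and $\omega_i=0$. As in [1], the function
$$V:=k_R\sum_kU(\bar R_k,\xi_k)+\sum_i\omega_i^\top J_i\omega_i$$
satisfies
$$\dot V=-2\bar k_\omega\sum_k\|\Delta_k\|^2-\frac{k_R}{k_\xi}\sum_k\dot\xi_k^2 \tag{4}$$
and drops by at least $k_R\delta$ at each jump. Flowing is possible wherever jumping is not. Thus $x^\star$ is stable, and maximal solutions are bounded, jump finitely often, and exist for all $t\ge0$. No jump occurs near $x^\star$, because $\mu\le U$.

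***Problem:*** Determine for which inertia matrices the network (2)–(3) comes to synchronized rest, how fast it does so, and whether its attitude converges.

## IV. Spin-down on Connected Graphs

We first introduce the function that governs the decay. Write the quadratic part of $U(e^{[r]^\times},\xi)$ as $r^\top Kr+2\xi b^\top r+\kappa\xi^2$, and set $K_0:=K-bb^\top/\kappa>0$. For the continuous scheme, take $K_0=K=\bar A/2$ and $b=0$.

If the agents were welded together, they would have inertia $J_\Sigma:=\sum_iJ_i$ and obey
$$w'=f(w):=J_\Sigma^{-1}(J_\Sigma w\times w). \tag{5}$$
To follow this motion, agent $i$ needs the torque
$$T_i(w):=J_if(w)+w\times J_iw,\qquad \sum_iT_i=0.$$
The edge deflections that supply these torques are the quadratic maps $\rho_k(w)$ given, in stacked form, by $\rho:=-k_R^{-1}(H^\top\mathcal L^\dagger\otimes K_0^{-1})T$. They form the unique solution of
$$T_i=-k_R\sum_kh_{ik}K_0\rho_k,\qquad \rho\in\operatorname{im}(H^\top\otimes I_3). \tag{6}$$
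Let $\rho_k':=(\partial\rho_k/\partial w)f$ and $d_k:=\rho_k'+w\times\rho_k$, and define the form of degree six
$$P(w):=\sum_k\Big(2\bar k_\omega\|d_k\|^2+\frac{k_R}{k_\xi\kappa^2}(b^\top\rho_k')^2\Big). \tag{7}$$
The last term is absent for the continuous scheme.

**Lemma 2.** If there is no common principal axis, then $P$ does not vanish identically on any time interval along a nonzero solution of (5).

*Proof.* Suppose it does. By analyticity, $\rho_k'=\rho_k\times w$ for all times, so each $\|\rho_k\|$ is constant. Write $\rho_k=\phi_i-\phi_j$ with $\phi_1=0$. Each $\phi_i$ is a signed sum of the $\rho_k$, so $\phi_i'=\phi_i\times w$. By (6),
$$\Big(\sum_i\phi_i^\top J_iw\Big)'=\sum_i\phi_i^\top T_i=-k_R\sum_k\rho_k^\top K_0\rho_k .$$
The differentiated quantity is bounded, which forces $\rho_k\equiv0$. Hence $T_i\equiv0$ for every $i$, contradicting Lemma 1. ∎

Suppose $J_\Sigma$ has distinct eigenvalues. Each nonempty set
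$$\Gamma_c:=\{w:\ w^\top J_\Sigma w=1,\ \|J_\Sigma w\|^2=c\}$$
consists of two antipodal periodic orbits if $c$ is not an eigenvalue. Otherwise it consists of two antipodal equilibria, possibly joined by four orbits. The form $P$ is even, and $w(s)\mapsto-w(-s)$ preserves (5). Thus $P$ has the same time average $\bar P(c)$ along all solutions in $\Gamma_c$.

Finally, let $\Pi:=\sum_iR_iJ_i\omega_i$ be the total angular momentum. Its norm depends only on $x$.

**Theorem 1.** Consider either scheme on a connected graph. Then $x^\star$ is asymptotically stable if and only if there is no common principal axis. In that case, there exist constants $c_1,c_2>0$ and a submanifold $\mathcal W$ of codimension three with the following property. Every solution converging to $x^\star$ either eventually stays in $\mathcal W$, and converges exponentially, or satisfies all of the following.

i) For every $i$ and all sufficiently large $t$,
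$$c_1t^{-1/4}\le\|\omega_i(t)\|\le c_2t^{-1/4}.$$

ii) The synchronization error satisfies $0<\limsup_{t\to\infty}t^{1/2}\max_k|\bar R_k(t)|_I<\infty$.

iii) None of the attitudes $R_i(t)$ converges.

iv) If $J_\Sigma$ has distinct eigenvalues, then $\|\Pi\|^2/V$ has a limit $\chi_\infty$, and
$$\lim_{t\to\infty}t^{1/2}\sum_i\omega_i^\top J_i\omega_i=\big(2\bar P(\chi_\infty)\big)^{-1/2}.$$

*Proof.* See Appendix I.

**Remark 1.** A common rotation at speed $\varepsilon$ deflects the edges by order $\varepsilon^2$. The deflections turn with the group, creating velocity differences of order $\varepsilon^3$ and dissipation of order $\varepsilon^6$. This explains the exponent. The angle traveled by each agent grows like $t^{3/4}$. For the continuous scheme, $P$ is proportional to $\bar k_\omega/k_R^2$, so $c_1$ and $c_2$ scale as $(k_R^2/\bar k_\omega)^{1/4}$. Stiffer coupling therefore slows the spin-down.

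**Remark 2.** The restoring torques cancel in the inertial frame, so
$$\dot\Pi=-\bar k_\omega\sum_kR_j(\bar R_k-I_3)\Delta_k. \tag{8}$$
Momentum can be lost because (3) subtracts gyro readings taken in different body frames. If $\omega_j$ is first transported to frame $i$, as in [7], then $\dot\Pi=0$.

## V. Global Behavior on Trees

The next lemma restricts the motions on which dissipation stops.

**Lemma 3.** Let $\mathcal G$ be a tree, and consider either scheme. Along any flow trajectory in the limit set of a solution:

- all $\omega_i$ equal one function $w$, and each $\xi_k$ is constant;
- $\bar R_k=\mathcal R(\theta_k,n_k(t))$, with $\theta_k$ constant and $\dot n_k=n_k\times w$;
- $\inf_{t\ge0}|n_k^\top g_k|=0$ for every $k$.

*Proof.* LaSalle's theorem, applied after the last jump, and (4) give the first item. Hence $R_i(t)=R_i(0)S(t)$, where $\dot S=S[w]^\times$ and $S(0)=I_3$. This gives the second item, with $n_k=S^\top n_k(0)$. In particular, $R_in_k$ is constant.

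Delete edge $k$ and let $\mathcal V_k$ be the component containing its head $i$. The torques internal to $\mathcal V_k$ cancel, so
$$\frac d{dt}\sum_{l\in\mathcal V_k}R_lJ_lw=-k_RR_ig_k. \tag{9}$$
Taking the scalar product with $R_in_k$ shows that the continuous function $n_k^\top g_k$ has a bounded primitive. The third item follows. ∎

### A. Continuous Feedback

Choose signs $\sigma_i=\pm1$ that are opposite at neighboring vertices, and define the *alternating inertia* $D:=\sum_i\sigma_iJ_i$.

**Condition 1.** The matrix $D$ is invertible with distinct eigenvalues, and some leaf $\ell$ satisfies:

a) $\det[v,\ J_\ell v,\ Av]\ne0$ for every eigenvector $v$ of $D$;

b) the equations $z^\top Dz=z^\top D^2z=z^\top DJ_\ell z=0$ have no nonzero solution $z\in\mathbb C^3$.

**Theorem 2.** Let $\mathcal G$ be a tree and fix $A$.

i) Condition 1 holds on an open set of inertia tuples of full measure, and it excludes a common principal axis.

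ii) Under Condition 1, every solution of the continuous scheme converges to an equilibrium with zero angular velocities, and $x^\star$ is almost globally asymptotically stable.

iii) Under Condition 1, items i)–iv) of Theorem 1 hold for almost every solution of the continuous scheme.

*Proof.* See Appendix II.

### B. Hybrid Feedback

Lemma 3 involves only the component of $g_k$ along the rotation axis. This suggests strengthening [1, Condition 1] as follows.

**Condition 2.** One has $\mu(R,\xi)>\delta$ at every $(R,\xi)\ne(I_3,0)$ such that $\partial_\xi U=0$ and $n^\top g=0$ for some $n\in\mathbb S^2$ with $Rn=n$.

**Proposition 1.** Let $\beta(\xi):=\frac1{10}(\sin\xi,\sin2\xi,\sin3\xi)^\top$, and let $(\eta,q)$ be a quaternion of $R$. The function
$$U(R,\xi):=1-e^{-\xi^2/7}\big(\eta+\beta(\xi)^\top q\big)^2+\frac\gamma2\xi^2 \tag{10}$$
is admissible and satisfies Condition 2 with $\gamma=1/4000$, $\delta=1/500$ and $\Xi=\{\pi/4,\pi/2,3\pi/4\}$.

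*Proof.* See Appendix III.

**Theorem 3.** Consider the hybrid scheme on a tree, under Condition 2. For all inertia matrices and all initial conditions, $\bar R_k\to I_3$, $\xi_k\to0$ and $\Delta_k\to0$. Moreover, $x^\star$ is globally asymptotically stable if and only if there is no common principal axis. In that case, the alternative in Theorem 1 applies to every solution.

*Proof.* The limit set of a solution lies in the closed set where $\mu\le\delta$ on every edge. Consider a trajectory in it. By Lemma 3 and compactness of $\mathbb S^2$, there is an $n$ such that $(\mathcal R(\theta_k,n),\xi_k)$ satisfies $\mu\le\delta$, $\partial_\xi U=0$ and $n^\top g=0$. By Condition 2, this point is $(I_3,0)$.

Since $\theta_k$ and $\xi_k$ are constant, $\bar R_k=I_3$ and $\xi_k=0$ on the whole limit set. There, also, $\Delta_k=0$. All torques therefore vanish, and $w$ solves every agent's Euler equation. If there is no common principal axis, Lemma 1 gives $w=0$. The remaining claims follow from Theorem 1. ∎

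## VI. Example

The following example shows that the continuous scheme does need a restriction on the inertias.

**Proposition 2.** Consider the continuous scheme with $N=2$, $k_R=\bar k_\omega=1$, and
$$J_1=J_2=J:=\begin{pmatrix}4&0&1\\0&3&0\\1&0&3\end{pmatrix},\qquad A=\begin{pmatrix}0.1&0&-1\\0&0.1&0\\-1&0&20\end{pmatrix}.$$
From a nonempty open set of initial conditions, the rotation angle of $R_2^\top R_1$ converges to $\pi$.

*Proof.* See Appendix IV.

Half turns are unstable at rest, but here the common spin makes them attract. The synchronization observed in [1, Remark 6] is therefore not almost global for all inertias.

## VII. Conclusions

Without absolute damping, the schemes considered still stabilize rest locally whenever the agents have no common principal axis. Outside an exceptional manifold, the speed decays like $t^{-1/4}$, which is too slow for the attitude to settle. On trees, convergence is almost global for the continuous scheme with generic inertias, and global for the hybrid scheme with the potential (10).

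For the particular hybrid potential used in [1], our results are local, and its global behavior remains open. It would also be interesting to know which limits $\chi_\infty$ are selected.

## Appendix I: Proof of Theorem 1

If $v$ is a common principal axis, the states $\bar R_k=I_3$, $\xi_k=0$, $\omega_i=sv$ are equilibria for all real $s$. Hence $x^\star$ is not attractive. Assume from now on that there is no such axis.

**Step 1: Linearization.** Near $x^\star$, set
$$R_1^\top R_i=e^{[\phi_i]^\times},\quad \bar R_k=e^{[r_k]^\times},\quad \Omega:=J_\Sigma^{-1}\sum_iJ_i\omega_i,\quad \nu_i:=\omega_i-\Omega.$$
Then $\phi_1=0$, $\sum_iJ_i\nu_i=0$ and $r_k=\phi_i-\phi_j+O(\|\phi\|^2)$. The linearized equations are $\dot\Omega=0$ and
$$\begin{aligned}
\dot\phi_i&=\nu_i-\nu_1,\qquad \dot\xi_k=-2k_\xi(b^\top r_k+\kappa\xi_k),\\
J_i\dot\nu_i&=-\sum_kh_{ik}\big(k_R(Kr_k+b\xi_k)+\bar k_\omega\Delta_k\big),
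\end{aligned}$$
with $r_k=\phi_i-\phi_j$ and $\Delta_k=\nu_i-\nu_j$.

The quadratic part of $V$ is positive definite in $(\phi,\xi,\nu)$ and satisfies (4) along this system. Suppose its derivative vanishes identically. Then $\nu=0$, $\xi_k=-b^\top r_k/\kappa$ and $\sum_kh_{ik}K_0r_k=0$. Multiplying the last equation by $\phi_i^\top$ and summing gives $\sum_kr_k^\top K_0r_k=0$, so $\phi=0$ and $\xi=0$. By LaSalle's theorem, the $(\phi,\xi,\nu)$ block is Hurwitz.

Thus (F1) applies. Let $\mathcal W$ be the local stable manifold.

**Step 2: Dissipation on the center manifold.** Write $O_m$ for $O(\|\Omega\|^m)$. On the center manifold, $\phi,r,\xi,\nu$ are $C^3$ functions of $\Omega$ and are $O_2$. Summing the momentum equations in (2) gives
$$\dot\Omega=f(\Omega)+O_3. \tag{11}$$
Hence $\dot r,\dot\xi,\dot\nu=O_3$. The kinematics $\dot{\bar R}_k=\bar R_k[\omega_i-\bar R_k^\top\omega_j]^\times$ give
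$$\Delta_k=\dot r_k+\Omega\times r_k+O_4=O_3.$$
The equation for $\xi_k$ gives $\xi_k=-b^\top r_k/\kappa+O_3$, so $g_k=K_0r_k+O_3$.

The terms of degree two in (2) now show that the quadratic part of $r$ solves (6). Therefore $r_k=\rho_k(\Omega)+O_3$. The Taylor remainders of $r_k$ and $\xi_k$ have gradients of size $O_2$, so (11) yields
$$\Delta_k=d_k(\Omega)+O_4,\qquad \dot\xi_k=-b^\top\rho_k'(\Omega)/\kappa+O_4.$$
Substituting into (4), we obtain
$$V=\Omega^\top J_\Sigma\Omega+O_3,\qquad \dot V=-P(\Omega)+O_7. \tag{12}$$

**Step 3: Decay.** Take a small nonzero solution on the center manifold and fix $L>0$. At time $t$, set $\varepsilon:=V(t)^{1/2}$. Let $w$ solve (5) with
$$w(0)=\Omega(t)/\big(\Omega(t)^\top J_\Sigma\Omega(t)\big)^{1/2}.$$
Since $V$ is nonincreasing, $\Omega$ remains $O(\varepsilon)$ after time $t$. By (11), (12) and Gronwall's inequality, uniformly for $s\in[0,L]$,
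$$\begin{aligned}
\Omega(t+s/\varepsilon)&=\varepsilon w(s)+O(\varepsilon^2),\\
V(t+s/\varepsilon)&=\varepsilon^2-\varepsilon^5\int_0^sP(w)+O(\varepsilon^6).
\end{aligned}\tag{13}$$
With $t^+:=t+L/\varepsilon$, it follows that
$$\frac{V(t^+)^{-2}-V(t)^{-2}}{t^+-t}=\frac2L\int_0^LP(w)+O(\varepsilon). \tag{14}$$

Take $L=1$. By Lemma 2 and compactness of the ellipsoid $w^\top J_\Sigma w=1$, the integral lies in a fixed interval $[p_-,p_+]$ with $p_->0$. Iterating $t\mapsto t^+$ gives times $t_m\to\infty$. Summing (14) shows that $V(t_m)^{-2}$ is of exact order $t_m$, so $t_{m+1}-t_m=O(t_m^{1/4})$. Since $V$ is monotone,
$$2p_-\le\liminf_{t\to\infty}\frac{V^{-2}}t\le\limsup_{t\to\infty}\frac{V^{-2}}t\le2p_+. \tag{15}$$

By (F1), $x^\star$ is asymptotically stable. A convergent solution is exponentially close either to $x^\star$, in which case it eventually stays in $\mathcal W$, or to a nonzero solution on the center manifold. Exponentially small errors do not affect i)–iv). Item i) follows from (12), (15) and $\omega_i=\Omega+O_2$.

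**Step 4: Attitudes.** By (13), $r_k(t+s/\varepsilon)=\varepsilon^2\rho_k(w(s))+O(\varepsilon^3)$. By Lemma 2 and compactness, $\max_{s\in[0,1]}\|\rho(w(s))\|$ lies between two positive constants. This proves ii).

Integrating the kinematics gives, for $s\in[0,1]$,
$$R_i(t)^\top R_i(t+s/\varepsilon)=I_3+s[w(0)]^\times+O(s^2+\varepsilon).$$
For a fixed small $s>0$, the right-hand side stays away from $I_3$ as $t\to\infty$. This proves iii).

**Step 5: The limit.** Suppose $J_\Sigma$ has distinct eigenvalues, and let $\chi:=\|\Pi\|^2/V$. By (8),
$$\tfrac d{dt}\|\Pi\|^2=-P_1(\Omega)+O_7,\qquad P_1(w):=2\bar k_\omega\sum_k(J_\Sigma w)^\top(\rho_k\times d_k).$$
We have $\chi(t)=\|J_\Sigma w(0)\|^2+O(\varepsilon)$, and (13) gives
$$\chi(t+s/\varepsilon)-\chi(t)=\varepsilon^3\int_0^sF(w)+O(\varepsilon^4), \tag{16}$$
where $F(w):=\|J_\Sigma w\|^2P(w)-P_1(w)$ is even. Away from the eigenvalues of $J_\Sigma$, the two orbits in $\Gamma_c$ have the same period and the same integral $\Phi(c)$ of $F$ over a period. Both quantities are continuous in $c$.

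Suppose $\chi$ has no limit. Choose $a_0<a_1<a_2<a_3$ strictly between its lower and upper limits, such that $[a_0,a_3]$ contains no eigenvalue and $\Phi$ does not change sign on it. Assume $\Phi\ge0$ there. The other case is treated by reversing the direction of crossing.

There are arbitrarily late intervals $[t',t'']$ on which $\chi$ goes from $a_2$ to $a_1$ within $[a_1,a_2]$. Divide such an interval into successive windows of the form (13), each lasting one period of its own $w$, followed by a partial window. These periods are uniformly bounded.

On a full window, (16) shows that $\chi$ decreases by at most $C\varepsilon^4$. By (13) and Lemma 2, $V^{1/2}$ decreases by at least $C'\varepsilon^4$. The positive constants $C,C'$ do not depend on the window. The partial window changes $\chi$ by $O(\varepsilon^3)$. Summing gives $a_2-a_1=O(V(t')^{1/2})$, which is impossible for large $t'$. Hence $\chi\to\chi_\infty$.

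As $L\to\infty$, the average $L^{-1}\int_0^LP(w)$ tends to $\bar P(\chi_\infty)>0$, uniformly over $w(0)\in\Gamma_{\chi_\infty}$. This is clear for periodic orbits and equilibria. It also holds on connecting orbits, which spend a bounded time outside any given neighborhood of the two equilibria.

Given a tolerance, fix such a large $L$. By continuity, the approximation persists for $w(0)$ near $\Gamma_{\chi_\infty}$, and hence for all large $t$. Summing (14) gives $V^{-2}/t\to2\bar P(\chi_\infty)$. The potential part of $V$ is $O(V^2)$, so iv) follows. ∎

## Appendix II: Proof of Theorem 2

**Step 1: Genericity.** Failure of Condition 1 is a closed property, since $v$ and $z$ can be normalized. The linear map $(J_1,\dots,J_N)\mapsto(D,J_\ell)$ is onto the pairs of symmetric matrices. Almost every $D$ is invertible, has distinct eigenvalues, and shares no eigenvector with $A$. Fix such a $D$.

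Item a) excludes three hyperplanes of matrices $J_\ell$. In an eigenbasis of $D$, the equations $z^\top Dz=z^\top D^2z=0$ determine $(z_1^2,z_2^2,z_3^2)$ up to scale. They therefore define at most four complex lines. On each line, $J_\ell\mapsto(Dz)^\top J_\ell z$ is a nonzero linear map. Thus b) also excludes only finitely many proper subspaces, and Fubini's theorem gives full measure. A common principal axis would violate a). This proves i).

**Step 2: Limit motions.** Consider a trajectory in a limit set. By (1),
$$n_k^\top g_k=\tfrac12\sin\theta_k\;n_k^\top\bar An_k.$$
Lemma 3 forces $\sin\theta_k=0$, so each edge is either aligned or at a half turn. Put $q_k=0$ in the first case and $q_k=n_k$ in the second. Then $g_k=q_k\times Aq_k$ and $\bar R_kg_k=-g_k$.

Both ends of edge $k$ thus receive the same body-frame torque $-k_Rg_k$, and these torques cancel in the alternating sum of (2). Writing $q$ for the vector $q_k$ of the edge at the leaf $\ell$, we obtain
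$$D\dot w=Dw\times w,\qquad \dot q=q\times w,\qquad J_\ell\dot w+w\times J_\ell w=-k_R\,q\times Aq. \tag{17}$$
Direct differentiation shows that the five quantities
$$w^\top Dw,\quad w^\top D^2w,\quad q^\top q,\quad q^\top Dw,\quad q^\top J_\ell w \tag{18}$$
are constant. Eliminating $\dot w$ gives
$$Q(w):=J_\ell D^{-1}(Dw\times w)+w\times J_\ell w=-k_R\,q\times Aq. \tag{19}$$

**Step 3: $w$ is constant.** Suppose not. Let $Z\subset\mathbb C^6$ be the algebraic set of pairs $(w,q)$ defined by (19) and the values of (18). Some coordinate of $w$ takes infinitely many values on $Z$. By Chevalley's theorem [15, Theorem 3.16], the image of a complex algebraic set under a coordinate function is finite or cofinite. Hence there are points $(w^m,q^m)\in Z$ with $\|w^m\|\to\infty$ and $w^m/\|w^m\|\to z\ne0$.

Set $p:=Dz\ne0$. Then (18) gives $p^\top z=p^\top p=0$. We show that $p^\top J_\ell z=0$, contradicting b). We use the fact that $y^\top y=y^\top p=0$ implies $y\in\mathbb Cp$, because $\mathbb C^3$ has no totally isotropic plane.

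If $(q^m)$ is unbounded, pass to a subsequence with $\|q^m\|\to\infty$ and $q^m/\|q^m\|\to y\ne0$. By (18), $y^\top y=y^\top p=y^\top J_\ell z=0$. Thus $y$ is a nonzero multiple of $p$, and the claim follows.

If $(q^m)$ is bounded, (19) gives $Q(z)=0$. The vector $y=p\times z$ satisfies $y^\top y=y^\top p=0$, so $p\times z=\alpha p$ for some $\alpha\in\mathbb C$. If $\alpha=0$, then $z$ is a multiple of a real eigenvector of $D$, contradicting $z^\top Dz=0$. Hence $\alpha\ne0$, and the claim follows from
$$0=p^\top Q(z)=\alpha\,p^\top J_\ell z+(p\times z)^\top J_\ell z=2\alpha\,p^\top J_\ell z.$$

**Step 4: $w=0$.** Otherwise $w$ is an eigenvector of $D$, and the constant vector $e:=w\times J_\ell w$ is nonzero by a). By (17), $e=-k_R\,q\times Aq$. Thus $q\ne0$, and $e$ is orthogonal to $w$, to $q(t)$, and to $\dot q=q\times w$. This forces $q\parallel w$. Then $e\perp Aw$, contradicting a).

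By (9), $w=0$ implies $g_k=0$. Each $\bar R_k$ is therefore $I_3$ or a half turn about an eigenvector of $A$. There are finitely many such equilibria, and limit sets are connected, so every solution converges to one of them.

**Step 5: Undesired equilibria.** At such an equilibrium, put $\bar R_k=\bar R_k^*e^{[r_k]^\times}$. The linearization is
$$\dot r=B\omega,\qquad \mathbf J\dot\omega=-\tfrac{k_R}2B^\top\mathbf A^*r-\bar k_\omega(\mathcal L\otimes I_3)\omega.$$
Here $(B\omega)_k=\omega_i-\bar R_k^{*\top}\omega_j$, $\mathbf J=\operatorname{diag}(J_i)$, and $\mathbf A^*$ is block diagonal with symmetric blocks $A_k^*=\operatorname{tr}(A\bar R_k^*)I_3-A\bar R_k^*$. The matrix $B$ is onto because $\mathcal G$ is a tree. For a half turn about $n$, one has $n^\top A_k^*n=-n^\top\bar An<0$.

We use a matrix pencil argument, as in [5]. At an equilibrium other than $x^\star$, the symmetric matrix
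$$\lambda^2\mathbf J+\lambda\bar k_\omega(\mathcal L\otimes I_3)+\tfrac{k_R}2B^\top\mathbf A^*B$$
has a negative eigenvalue at $\lambda=0$ and is positive definite for large $\lambda$. It therefore has a null vector $y\ne0$ for some $\lambda>0$. Then $(By,\lambda y)$ is an eigenvector of the linearization with eigenvalue $\lambda$.

By (F2), the undesired equilibria attract a null set, which proves ii). The solutions that eventually stay in $\mathcal W$ also start in a null set, so Theorem 1 gives iii). ∎

## Appendix III: Proof of Proposition 1

Expression (10) is even in $(\eta,q)$, so it defines a smooth function on $SO(3)\times\mathbb R$. Since $\|\beta'\|^2\le0.14<1/7$ and $\beta(0)=0$,
$$(\eta+\beta^\top q)^2\le1+\|\beta\|^2\le e^{\xi^2/7}.$$
Thus $U-\gamma\xi^2/2$ is nonnegative, and it equals $|R|_I^2$ at $\xi=0$. Its Hessian at $(I_3,0)$ is positive semidefinite, and positive definite on the subspace $\xi=0$. Adding $\gamma\xi^2/2$ gives admissibility.

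Write $R=\mathcal R(2\varphi,n)$, $a(\xi):=n^\top\beta(\xi)$ and $X:=\cos\varphi+a\sin\varphi$. The hypotheses of Condition 2 say that $\partial_\varphi U=\partial_\xi U=0$ with $n$ fixed. The first equation is $X(a\cos\varphi-\sin\varphi)=0$.

If $\sin\varphi=a\cos\varphi$, then $X^2=1+a^2$ and $X\sin\varphi=a$. Since $|\xi aa'|\le\xi^2/7$,
$$\xi\,\partial_\xi U=\gamma\xi^2+2e^{-\xi^2/7}\Big(\frac{\xi^2}7(1+a^2)-\xi aa'\Big)\ge\gamma\xi^2.$$
Hence $\xi=0$, $a=0$ and $R=I_3$.

If $X=0$, then $\partial_\xi U=\gamma\xi$. So $\xi=0$, $\cos\varphi=0$, and
$$\mu(R,0)=\max_{\bar\xi\in\Xi}\Big(e^{-\bar\xi^2/7}a(\bar\xi)^2-\frac\gamma2\bar\xi^2\Big).$$
The three vectors $\beta(\bar\xi)$, $\bar\xi\in\Xi$, are orthogonal with squared norm $1/50$. Therefore $a(\bar\xi)^2\ge1/150$ for at least one of them. On $\Xi$, one has $e^{-\bar\xi^2/7}>0.45$ and $\gamma\bar\xi^2/2<0.0007$. Thus $\mu(R,0)>0.0023>\delta$. ∎

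## Appendix IV: Proof of Proposition 2

Let $(\eta,q)$ be a quaternion of $R_2^\top R_1$, and set $m:=(\omega_1+\omega_2)/2$ and $v:=\omega_1-\omega_2$. By (1)–(3),
$$\dot\eta=-\tfrac12q^\top v,\qquad J\dot v=Jv\times m+Jm\times v-2v-2\eta\bar Aq, \tag{20}$$
$$\dot q=q\times m+\tfrac12\eta v,\qquad J\dot m=Jm\times m-q\times Aq+\tfrac14Jv\times v. \tag{21}$$

System (20) is linear in $y:=(\eta,v)$. At $q=m=e_3:=(0,0,1)^\top$, it reads
$$\dot\eta=-v_3/2,\qquad J\dot v=(0,\,-v_1-2v_3,\,v_2)^\top-2v-2\eta\,(1,0,0.2)^\top.$$
Its characteristic polynomial is proportional to
$$33\lambda^4+64\lambda^3+47.6\lambda^2+11.2\lambda+0.2.$$
This polynomial is Hurwitz, because its coefficients are positive and
$$64\cdot47.6\cdot11.2>33\cdot11.2^2+64^2\cdot0.2.$$
A quadratic Lyapunov function then gives constants $C,\alpha>0$ such that $\|y(t)\|\le Ce^{-\alpha t}\|y(0)\|$ as long as $(q,m)$ stays in a small closed ball $\mathcal B\subset\mathbb R^6$ centered at $(e_3,e_3)$.

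Define
$$W:=(\|q\|^2-1)^2+(q^\top Jm-3)^2+(m^\top Jm-q^\top Aq+17)^2.$$
Each bracket is conserved by (21) when $y=0$. The remaining terms of (21) are quadratic in $y$, so $\dot W=O(\|y\|^2)$ on $\mathcal B$.

The zero $(e_3,e_3)$ of $W$ is isolated. Indeed, if $\|q\|=1$ and $q^\top Jm=3$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}
m^\top Jm-q^\top Aq&\ge\frac9{q^\top Jq}-q^\top Aq\\
&=-17+\tfrac13q_1^2+19.9(q_1^2+q_2^2)+O(\|q-e_3\|^3).
\end{aligned}$$
At a nearby zero of $W$, this forces $q=e_3$. Equality in Cauchy–Schwarz then forces $m=e_3$.

Shrink $\mathcal B$ so that $W\ge W_0>0$ on its boundary. While the solution stays in $\mathcal B$, we have $W(t)\le W(0)+C'\|y(0)\|^2$ for a constant $C'$. This is less than $W_0$ for all initial states sufficiently close to $y=0$, $q=m=e_3$. These solutions never leave $\mathcal B$, so $\eta\to0$. ∎
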